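# Optimal Error for Minimizing Approximately Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular functions can be minimized exactly in polynomial time, but the objectives met in learning are often submodular only up to an additive error $\varepsilon$. How much this error must be amplified on a ground set of size $n$ has remained open. The known guarantees are $O(\varepsilon n^2)$ when the submodular inequalities hold up to $\varepsilon$, and $O(\varepsilon n)$ when the function is pointwise $\varepsilon$-close to a submodular one. The known lower bound is roughly $\varepsilon\sqrt n$. We show that the answer in both models is $\varepsilon n^{2/3}$. More precisely, for functions bounded by $M$, with $M/\varepsilon$ at most polynomial in $n$, the optimal error with polynomially many queries is
$$\min\{M,\ (n\varepsilon^2M)^{1/3},\ \varepsilon n^{2/3}\}$$
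up to logarithmic factors. The lower bound hides the minimizer in a binary search tree. The upper bound is attained in polynomial time by replacing the greedy subgradient with an additive approximation that depends nonlinearly on the function.

## 1 Introduction

A submodular function $f\colon 2^{[n]}\to\mathbb R$ can be minimized exactly with polynomially many evaluations (Grötschel et al., 1981). This fact underlies methods for inference, clustering and structured sparsity (Bach, 2013). In learning, the values of $f$ are usually estimated from data, and diminishing returns may hold only approximately. Two additive models have been studied. In the first, an adversary perturbs each value of a submodular function by at most $\varepsilon$. Blais et al. (2018) needed minimization with such an oracle for tolerant junta testing, and El Halabi and Jegelka (2020) showed that subgradient descent has error $O(\varepsilon n)$. In the second, more general model, each submodular inequality may fail by $\varepsilon$. There, Chierichetti et al. (2020) obtained error $\varepsilon n^2/16$.

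Neither guarantee has a matching lower bound. To our knowledge, the best one is about $\varepsilon\sqrt n$, obtained by hiding a random additive function in the noise (cf. Singer and Vondrák, 2015; Chierichetti et al., 2015). The corresponding question for convex functions is settled. Belloni et al. (2015) achieved error $O(\varepsilon n)$. Risteski and Li (2016) proved that, for $1$-Lipschitz functions on the unit ball, accuracy $\xi$ tolerates noise $\max\{\xi^2/\sqrt n,\ \xi/n\}$ and no more, up to logarithmic factors. In this work, we settle the question for submodular functions, which turn out to lie strictly between the additive and convex cases.

**Our contributions.** Define
$$\mathcal E(n,\varepsilon,M):=\min\{M,\ (n\varepsilon^2M)^{1/3},\ \varepsilon n^{2/3}\}.$$
For functions with $|f|\le M$, we first prove a limitation.

- Every algorithm making $\mathrm{poly}(n)$ queries has error $\Omega(\mathcal E(n,\varepsilon,M)/\log^2 n)$, already in the first model (Theorem 4.1).

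We then match it.

- We introduce a rule that moves a greedy vector slightly and reduces the amount by which it overestimates $f$ from $\varepsilon n$ to about $\varepsilon\sqrt n$ (Theorem 4.4). No linear rule can do this (Proposition 4.2).
- We give a $\mathrm{poly}(n,M/\varepsilon)$-time algorithm with error $O(\mathcal E(n,\varepsilon,M)\log^{1/2}n)$ in the first model and $O(\mathcal E(n,\varepsilon,M)\log^{5/2}n)$ in the second (Theorem 4.6).

Solving $\mathcal E(n,\varepsilon,1)=\xi$ for $\varepsilon$ gives $\max\{\xi^{3/2}/\sqrt n,\ \xi/n^{2/3}\}$, the submodular counterpart of the threshold of Risteski and Li.

Several ingredients come from earlier work. Making a function independent of a hidden partition on balanced queries is the method of Feige et al. (2011) and Svitkina and Fleischer (2011). About $n^{1/3}$ blocks of size $n^{2/3}$ also appear in the lower bound of Chakrabarty et al. (2021) on rounds of exact queries. Gaussian-weighted Gibbs means have served as smoothed proximal steps (Chaudhari et al., 2017; Osher et al., 2023), and we compute them with the walk of Applegate and Kannan (1991).

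## 2 Background

### 2.1 Notation

Let $n\ge2$. We write $\log$ for the base-$2$ logarithm and set $q:=\lceil\log n\rceil$. All set functions vanish at $\emptyset$. The indicator vector of $S$ is $\mathbf 1_S$. For a vector $\mathbf z$, let
$$\mathbf z(S):=\sum_{i\in S}z_i,\qquad \operatorname{osc}(\mathbf z):=\max_i z_i-\min_i z_i,\qquad \{\mathbf z>t\}:=\{i: z_i>t\}.$$

### 2.2 Approximate Submodularity

We consider two classes of functions.

- **$\varepsilon$-submodular:** $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)-\varepsilon$ for all $S,T$. The case $\varepsilon=0$ is submodularity.
- **$\varepsilon$-close:** $\max_S|f(S)-f^*(S)|\le\varepsilon$ for some submodular $f^*$.

Every $\varepsilon$-close function is $4\varepsilon$-submodular. An algorithm is given $n$, $\varepsilon>0$ and $M\ge\max_S|f(S)|$. It queries values of $f$ adaptively and outputs a set $\hat S$. Its *error* is $f(\hat S)-\min_Sf(S)$. For an $\varepsilon$-close function, measuring the error with $f^*$ changes it by at most $2\varepsilon$.

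A *minor* of $f$ is a function $h(S)=f(A\cup S)-f(A)$ on the subsets of a nonempty set $W\subseteq[n]\setminus A$. Minors of $\varepsilon$-submodular functions are $\varepsilon$-submodular.

### 2.3 Greedy Vectors and the Core

Let $h\colon2^W\to\mathbb R$ with $|W|=k$. An ordering $\pi$ of $W$ has prefixes $S_j:=\{\pi(1),\dots,\pi(j)\}$ for $0\le j\le k$. Its *greedy vector* $\mathbf g^\pi(h)$ has entry $h(S_j)-h(S_{j-1})$ at $\pi(j)$. If $\pi$ sorts $\mathbf z\in\mathbb R^W$ in nonincreasing order, the *Lovász extension* is
$$\hat h(\mathbf z):=\langle\mathbf g^\pi(h),\mathbf z\rangle=t_0\,h(W)+\int_{t_0}^\infty h(\{\mathbf z>t\})\,\mathrm dt\qquad\text{for any }t_0\le\min_iz_i.\tag{1}$$
It is continuous, piecewise linear and positively homogeneous, and $\hat h(\mathbf z+t\mathbf 1_W)=\hat h(\mathbf z)+t\,h(W)$. For $\mathbf z\in[0,1]^W$, it is a convex combination of $h(S_0),\dots,h(S_k)$. It is convex when $h$ is submodular (Lovász, 1983).

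Viewing $h$ as a cost game, its *$\eta$-core* (Shapley and Shubik, 1966) is the polytope
$$\mathrm C_\eta(h):=\{\mathbf x\in\mathbb R^W:\ \mathbf x(W)=h(W),\ \ \mathbf x(S)\le h(S)+\eta\text{ for every }S\subseteq W\}.$$
Its elements are additive functions that overestimate $h$ by at most $\eta$.

## 3 Motivations

### 3.1 Where the Factor $n$ Comes From

Subgradient descent uses a greedy vector as an additive lower bound on $f$. Under approximate submodularity, this bound can lose $\varepsilon$ per element.

**Lemma 3.1.** *If $h$ is $\varepsilon$-submodular and $\mathbf g$ is a greedy vector of $h$, then $\mathbf g(S)\le h(S)+\varepsilon\min\{|S|,|W\setminus S|\}$ for every $S\subseteq W$.*

*Proof.* Let $P_i$ be the set of predecessors of $i$. For $i\in S$, we have
$$g_i\le h((P_i\cap S)\cup\{i\})-h(P_i\cap S)+\varepsilon,$$
and summing gives $\mathbf g(S)\le h(S)+\varepsilon|S|$. For $i\notin S$, we have
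$$g_i\ge h(P_i\cup S\cup\{i\})-h(P_i\cup S)-\varepsilon.$$
Summing gives $\mathbf g(W\setminus S)\ge h(W)-h(S)-\varepsilon|W\setminus S|$. Finally, $\mathbf g(W)=h(W)$. ∎

The linear loss does occur. Let $h(S)$ be $\varepsilon$ when $|S|$ is odd and $0$ otherwise. This function is $\varepsilon$-close to zero, yet each greedy vector assigns at least $\varepsilon k/2$ to the elements in odd positions.

### 3.2 Splitting into Windows

The loss is smaller if elements are added in groups.

**Lemma 3.2.** *Let $f$ be $\varepsilon$-submodular, and let $W_1,\dots,W_r$ partition $[n]$. Put $A_j:=W_1\cup\dots\cup W_j$ and $h_j(S):=f(A_{j-1}\cup S)-f(A_{j-1})$ for $S\subseteq W_j$. Then*
$$\sum_{j=1}^rh_j(T\cap W_j)\le f(T)+r\varepsilon\qquad\text{for every }T\subseteq[n].$$

*Proof.* The defining inequality for $T\cap A_j$ and $A_{j-1}$ reads $h_j(T\cap W_j)\le f(T\cap A_j)-f(T\cap A_{j-1})+\varepsilon$. Sum over $j$. ∎

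This suggests a plan. Given an iterate in $[0,1]^n$, group its coordinates by value into $R$ windows of width $1/R$. Suppose that, on a window with $k$ elements, we could replace the greedy vector by a vector with the same sum that

- overestimates the minor by only about $\varepsilon\sqrt k$, and
- lies within $\ell_1$ distance about $\varepsilon k$ of the greedy vector.

The total overestimate would be about $\varepsilon\sqrt{nR}$, and the inner product with the iterate would change by about $\varepsilon n/R$. At $R=n^{1/3}$, both equal $\varepsilon n^{2/3}$.

## 4 Main Results

Proofs not given here are in Appendix A.

### 4.1 How Much Error Is Unavoidable

We first show that this rate cannot be improved, even with unlimited computation.

**Theorem 4.1.** *Let $\varepsilon,M>0$ and $Q\ge n$, and suppose that $N:=n/(\log Q\cdot\log^2n)\ge120^3$. For every randomized algorithm making at most $Q$ queries, there is an $\varepsilon$-close function $f$ with $|f|\le M$ on which, with probability at least $9/10$, the error is at least*
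$$\tfrac1{576}\,\mathcal E(N,\varepsilon,M/\log n).$$

The construction assigns a block of elements to each internal node of a binary search tree with $m$ leaves, and secretly splits each block in two. A query sets the weight of a node's right edge through one part and the weight of its left edge through the other. The function rewards the total weight of the root-to-leaf paths.

For a query chosen without knowledge of the split, the two weights at each node sum to almost $1$. The reward is then within $O(1/m)$ of $1$, and the noise conceals the difference. The hidden set gives every edge weight $1$ and earns $m$. The ratio of gain to noise is therefore of order $m^2$. The main work is to restore submodularity with a penalty that is small on the hidden set, which we can do for $m$ up to about $n^{1/3}$.

### 4.2 Linear Corrections Do Not Suffice

A natural correction of the greedy vector is to average it over all orderings of a window, which gives the Shapley value. This fails the second requirement of Section 3.2 when the function takes large values. The same is true of every linear rule other than the greedy vector itself.

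**Proposition 4.2.** *Fix an ordering $\pi$ of $W$. Let $\phi$ be a linear map from set functions on $W$ to $\mathbb R^W$ such that $\|\phi(h)-\mathbf g^\pi(h)\|_1$ is bounded over all submodular $h$. Then $\phi=\mathbf g^\pi$.*

*Proof.* Submodular functions form a cone, so scaling shows that $\phi-\mathbf g^\pi$ vanishes on them. They span all set functions, because adding a large multiple of the submodular function $|S|\cdot|W\setminus S|$ makes any function submodular. ∎

By the example in Section 3.1, the greedy vector fails the first requirement. Hence a rule meeting both must be nonlinear.

### 4.3 A Nonlinear Correction

From now on, set
$$\eta:=\begin{cases}(q+1)^2\varepsilon,&\text{in the }\varepsilon\text{-submodular model},\\ 4\varepsilon,&\text{in the }\varepsilon\text{-close model},\end{cases}\qquad L:=2+2\sqrt{2q},\qquad\beta:=2L\eta.\tag{2}$$
In both models, $f$ is $\eta$-submodular. Although a greedy vector may be far from the $\eta$-core, the Lovász extension is close to the support function of that core.

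**Lemma 4.3.** *For every minor $h$ of $f$, the polytope $\mathrm C_\eta(h)$ is nonempty. Its support function $\sigma(\mathbf z):=\max_{\mathbf x\in\mathrm C_\eta(h)}\langle\mathbf x,\mathbf z\rangle$ satisfies*
$$\hat h(\mathbf z)\le\sigma(\mathbf z)\le\hat h(\mathbf z)+\eta\operatorname{osc}(\mathbf z)\qquad\text{for every }\mathbf z\in\mathbb R^W.$$

Given a minor $h$ and a greedy vector $\mathbf g$ of $h$, let $\nu$ be the distribution on the box $[-L,L]^W$ with density proportional to
$$\exp\Big(-\frac{\hat h(\mathbf z)-\langle\mathbf g,\mathbf z\rangle}{\beta}-\frac{\|\mathbf z\|_2^2}2\Big).\tag{3}$$
Let $\mathbf P$ be the orthogonal projection onto the vectors with zero sum. We define
$$\phi(h;\mathbf g):=\mathbf g-\beta\,\mathbf P\,\mathbb E_\nu[\mathbf z].$$

**Theorem 4.4.** *Let $h$ be a minor of $f$ on $k$ elements. Then $\|\phi(h;\mathbf g)-\mathbf g\|_2\le3\beta\sqrt k$, and $\phi(h;\mathbf g)$ is within Euclidean distance $2\beta$ of $\mathrm C_\eta(h)$.*

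By the Cauchy–Schwarz inequality, this gives both requirements of Section 3.2, with $\beta$ in place of $\varepsilon$. Neither bound involves $M$.

### 4.4 The Minimization Algorithm

By Lemma 4.3, the density (3) is within a constant factor of a log-concave one, so its mean can be estimated efficiently. We count arithmetic on real numbers at unit cost.

**Lemma 4.5.** *In time $\mathrm{poly}(n,M/\varepsilon,1/\delta)$, one can compute $\boldsymbol\theta\in\mathbb R^W$ with $\boldsymbol\theta(W)=h(W)$ such that $\|\boldsymbol\theta-\phi(h;\mathbf g)\|_2\le\beta$ with probability at least $1-\delta$.*

> **Algorithm 1: Descent with corrected greedy vectors**
>
> 1. If $M<\beta\sqrt n$, return $\emptyset$.
> 2. Set $M':=\min\{M,\beta n\}$, $R:=\lceil(M'/(\beta\sqrt n))^{2/3}\rceil$, $J:=\lceil(6nM/\beta)^2\rceil$, $\alpha:=1/(6M\sqrt J)$ and $\mathbf y:=\mathbf 0$.
> 3. Repeat $J$ times:
>    - Sort $\mathbf y$ in nonincreasing order. Record all prefixes of this ordering, and let $\mathbf g$ be its greedy vector for $f$.
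>    - Set $y_i':=\min\{\lfloor Ry_i\rfloor,R-1\}/R$. Let $W_1,\dots,W_r$ be the classes of coordinates with equal $y_i'$, in decreasing order of that value. Define $h_j$ as in Lemma 3.2.
>    - Apply Lemma 4.5 to each $h_j$ and its greedy vector $\mathbf g|_{W_j}$, with $\delta=1/(10nJ)$. Concatenate the results into $\boldsymbol\theta\in\mathbb R^n$.
>    - Replace $\mathbf y$ by the Euclidean projection of $\mathbf y-\alpha\boldsymbol\theta$ onto $[0,1]^n$.
> 4. Return a recorded prefix of smallest value.

**Theorem 4.6.** *Algorithm 1 runs in time $\mathrm{poly}(n,M/\varepsilon)$. With probability at least $9/10$, its error is at most $22\,\mathcal E(n,\beta,M)$. Here $\beta=O(\varepsilon\log^{5/2}n)$ for $\varepsilon$-submodular functions, and $\beta=O(\varepsilon\log^{1/2}n)$ for $\varepsilon$-close functions.*

For polynomial $Q$, Theorem 4.1 has $N=\Theta(n/\log^3n)$. It applies to $\varepsilon$-submodular functions after replacing $\varepsilon$ by $\varepsilon/4$. This yields the following.

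**Corollary 4.7.** *Suppose that $M/\varepsilon\le n^{O(1)}$. In both models, the smallest worst-case error attainable with $n^{O(1)}$ queries and success probability $2/3$ is $\mathcal E(n,\varepsilon,M)$, up to factors polylogarithmic in $n$. In particular, it is $\widetilde\Theta(\varepsilon n^{2/3})$ when $M\ge\varepsilon n$.*

## 5 Conclusion

Efficient minimization amplifies an additive violation of submodularity by a factor of $n^{2/3}$ in the worst case, up to logarithms. This holds whether the violation is measured on the values or on the inequalities, and we have also determined how the error decreases when the range is small. We have not determined the exact logarithmic factors. The running time is a polynomial of high degree in $n$ and $M/\varepsilon$, and we leave open whether a strongly polynomial algorithm attains the same error.

## A Deferred Proofs

### Proof of Theorem 4.1

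**Parameters.** Call $m=2^D$ *admissible* if $D$ is an integer and $4\le m\le N^{1/3}/30$. Fix an admissible $m$, to be chosen at the end, and put
$$\tau:=\frac9D\sqrt{\frac mN},\qquad\text{so that}\qquad mD\tau\le\frac1{18}.\tag{4}$$
Let $k$ be the largest multiple of $3m$ not exceeding $n/m$. Since $n\ge N\ge(30m)^3$, we have $k\ge n/(2m)$. Fix disjoint blocks $B_1,\dots,B_{m-1}\subseteq[n]$ of size $k$. Elements outside the blocks will not affect the function.

Let $p_j:=(2m-j)/(3m)\in[1/3,2/3]$. Choose $T_j\subseteq B_j$ uniformly among the subsets of size $p_jk$, and let $T:=\bigcup_jT_j$. For $S\subseteq[n]$, define
$$a_j:=\frac{|S\cap T_j|}{|T_j|},\qquad b_j:=\frac{|S\cap(B_j\setminus T_j)|}{|B_j\setminus T_j|},\qquad x_j:=p_ja_j+(1-p_j)b_j,\qquad t_j:=a_j-b_j.$$
Note that $x_j=|S\cap B_j|/k$ does not depend on $T$. Call $S$ *balanced* if $|t_j|\le\tau$ for every $j$.

**The reward.** Take the complete binary search tree with internal nodes $1,\dots,m-1$ and leaves $0,\dots,m-1$. The path from the root to leaf $\ell$ visits a set $I_\ell$ of $D$ internal nodes. It turns right at $j\in I_\ell$ if $j\le\ell$, and left otherwise. Define
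$$\Gamma:=\sum_{\ell=0}^{m-1}\ \prod_{j\in I_\ell,\ j\le\ell}a_j\prod_{j\in I_\ell,\ j>\ell}(1-b_j).$$
The two edges below node $j$ have nonnegative weights $a_j$ and $1-b_j$, whose sum is $1+t_j$. Induction on the depth gives $(1-\tau)^D\le\Gamma\le(1+\tau)^D$ for balanced $S$. Hence
$$|\Gamma-1|\le2D\tau=18\sqrt{m/N}\qquad\text{for balanced }S.\tag{5}$$
At $S=T$, we have $a_j=1$ and $b_j=0$ for all $j$, so $\Gamma=m$.

**The penalty.** Let $H$ be an even $C^2$ function with $H(0)=H'(0)=0$ and $0\le H''\le2$, such that $H''=2$ on $[-2\tau,2\tau]$ and $H''=0$ outside $[-3\tau,3\tau]$. Then $H(s)=s^2$ for $|s|\le2\tau$, and $0\le H(s)\le6\tau|s|$ everywhere.

Let $\mathcal P$ be the set of pairs $i<j$ of internal nodes such that one is an ancestor of the other. Then $|\mathcal P|\le mD$. For $(i,j)\in\mathcal P$, put $c_{ij}:=p_j(1-p_i)$, and let $v_u:=p_u(1-p_u)$. Since $p_j<p_i$, we have $c_{ij}\le\min\{v_i,v_j\}$. Define
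$$\begin{aligned}\Phi_{ij}:={}&p_j(1-a_i)a_j+(p_i-p_j)(1-a_i)b_j+(1-p_i)(1-b_i)b_j\\&+\sum_{u\in\{i,j\}}\big[p_ua_u(1-a_u)+(1-p_u)b_u(1-b_u)\big]\\&+\frac{c_{ij}}2H(t_i+t_j)+\sum_{u\in\{i,j\}}\Big(v_u-\frac{c_{ij}}2\Big)H(t_u),\end{aligned}\tag{6}$$
and
$$F:=3m\sum_{(i,j)\in\mathcal P}\Phi_{ij}+1-\Gamma.$$
Write $F_T(S)$ for the resulting set function. It vanishes at $\emptyset$.

**$F_T$ is submodular.** Adding an element of a block to $S$ increases one coordinate of $(\mathbf a,\mathbf b)$ by a fixed amount. It therefore suffices to show that all second partial derivatives of $F$, including the diagonal ones, are nonpositive on $[0,1]^{2(m-1)}$.

Consider first two variables of the same block. Both $\Gamma$ and the first line of (6) are affine in $(a_u,b_u)$. For $u\in\{i,j\}$, let
$$\kappa:=\frac{c_{ij}}2H''(t_i+t_j)+\Big(v_u-\frac{c_{ij}}2\Big)H''(t_u)\in[0,2v_u].$$
Then
$$\partial_{a_u}^2\Phi_{ij}=\kappa-2p_u\le0,\qquad\partial_{b_u}^2\Phi_{ij}=\kappa-2(1-p_u)\le0,\qquad\partial_{a_u}\partial_{b_u}\Phi_{ij}=-\kappa\le0.$$

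Now consider blocks $i<j$. They interact only if $(i,j)\in\mathcal P$, and then only through $\Phi_{ij}$ and $\Gamma$. Let $\lambda:=\frac{c_{ij}}2H''(t_i+t_j)\in[0,c_{ij}]$. The mixed derivatives are as follows.

| Variables | Derivative of $\Phi_{ij}$ | Derivative of $-\Gamma$ |
|---|---|---|
| $a_i,a_j$ | $\lambda-p_j\le0$ | $\le0$ |
| $b_i,b_j$ | $\lambda-(1-p_i)\le0$ | $\le0$ |
| $b_i,a_j$ | $-\lambda\le0$ | $0$ |
| $a_i,b_j$ | $-\lambda-(p_i-p_j)$ | $\le j-i$ |

For the third row, no leaf satisfies both $\ell<i$ and $j\le\ell$. For the fourth, only leaves with $i\le\ell<j$ contribute, and each contributes at most $1$. Since $3m(p_i-p_j)=j-i$, all four mixed derivatives of $F$ are nonpositive.

**The value of the hidden set.** Since $|t_u|\le1$, the last line of (6) always lies between $0$ and $6\tau(v_i+v_j)\le3\tau$. The first two lines vanish at $S=T$. By (4),
$$F_T(T)\le3m\cdot mD\cdot3\tau+1-m\le1-\frac m2\le-\frac m4.\tag{7}$$
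Also, $0\le\Phi_{ij}\le2$ and $0\le\Gamma\le m$, so $|F_T|\le7m^2D$.

**The values of balanced sets.** Let $\omega$ be uniform on $[0,1]$. Let $Y_u$ equal $a_u$ if $\omega\le p_u$, and $b_u$ otherwise. Then
$$\mathbb EY_u=x_u,\qquad\operatorname{Var}(Y_u)=v_ut_u^2,\qquad\operatorname{Cov}(Y_i,Y_j)=c_{ij}t_it_j.$$
The first line of (6) is $\mathbb E[(1-Y_i)Y_j]=(1-x_i)x_j-c_{ij}t_it_j$. Each bracket in the second line is $\mathbb E[Y_u(1-Y_u)]=x_u(1-x_u)-v_ut_u^2$. For balanced $S$, the last line is $c_{ij}t_it_j+v_it_i^2+v_jt_j^2$. All terms involving $t_i$ or $t_j$ therefore cancel. Define
$$f_0(S):=3m\sum_{(i,j)\in\mathcal P}\big[(1-x_i)x_j+x_i(1-x_i)+x_j(1-x_j)\big].$$
This function is submodular, takes values in $[0,7m^2D]$, and does not depend on $T$. On balanced sets, $F_T-f_0=1-\Gamma$.

Let $f_T$ equal $f_0$ on balanced sets and $F_T$ on all other sets. Put
$$\gamma:=\min\Big\{\frac\varepsilon{18}\sqrt{\frac Nm},\ \frac M{7m^2\log n}\Big\}.$$
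By (5) and $D\le\log n$, the function $\gamma f_T$ is $\varepsilon$-close and bounded by $M$.

**Indistinguishability.** Fix $S$. Then $a_j$ is the mean of at least $k/3$ draws without replacement from a $\{0,1\}$-valued population with mean $x_j$. Moreover, $a_j-x_j=(1-p_j)t_j$. Hoeffding's (1963) inequality gives
$$\Pr[|t_j|>\tau]\le\Pr[|a_j-x_j|>\tau/3]\le2e^{-2k\tau^2/27}\le2Q^{-3},$$
where we used $k\tau^2\ge81n/(2ND^2)\ge\frac{81}2\log Q$.

Fix the random bits of the algorithm and run it on $\gamma f_0$. Its queries and output form at most $Q+1$ sets that do not depend on $T$. All of them are balanced except with probability at most $2m(Q+1)Q^{-3}\le4/Q\le1/10$. When they are, the algorithm behaves identically on $\gamma f_T$ and outputs a set of nonnegative value. The set $T$ is not balanced, so (7) shows that the error is at least
$$\frac{\gamma m}4\ge\frac1{72}\min\Big\{\varepsilon\sqrt{Nm},\ \frac{\bar M}m\Big\},\qquad\bar M:=\frac M{\log n}.\tag{8}$$
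By averaging, there is a fixed $T$ for which this happens with probability at least $9/10$ over the random bits.

**Choosing $m$.** The two terms in the minimum in (8) are equal at $m^*:=(\bar M/(\varepsilon\sqrt N))^{2/3}$. Let $m_{\max}\ge N^{1/3}/60$ be the largest admissible value.

- If $m^*\le4$, take $m=4$. The minimum is $\bar M/4$.
- If $4<m^*\le m_{\max}$, take an admissible $m\in[m^*,2m^*)$. The minimum is at least $(N\varepsilon^2\bar M)^{1/3}/2$.
- If $m^*>m_{\max}$, take $m=m_{\max}$. The minimum is at least $\varepsilon N^{2/3}/8$.

In every case, the error is at least $\mathcal E(N,\varepsilon,\bar M)/576$. ∎

### Proof of Lemma 4.3

Let $k=|W|$. We first show that, for nonnegative weights $\lambda_S$ of which at most $k+1$ are nonzero,
$$\hat h\Big(\sum_S\lambda_S\mathbf 1_S\Big)\le\sum_S\lambda_S\,(h(S)+\eta).\tag{9}$$

**The $\varepsilon$-close model.** Here $h$ is within $2\varepsilon$ of a submodular minor $h^*$ of $f^*$. The coordinates of $\sum_S\lambda_S\mathbf 1_S$ lie in $[0,\sum_S\lambda_S]$. By (1), replacing $h$ with $h^*$ changes each side of (9) by at most $2\varepsilon\sum_S\lambda_S$. The extension of $h^*$ is convex and positively homogeneous, hence subadditive. This proves (9) with $\eta=4\varepsilon$.

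**The $\varepsilon$-submodular model.** We claim that
$$\hat h(\mathbf x+\mathbf y)\le\hat h(\mathbf x)+\hat h(\mathbf y)+(q+1)\varepsilon w,\qquad w:=\operatorname{osc}(\mathbf x)+\operatorname{osc}(\mathbf y).\tag{10}$$
The argument is a quantitative form of the passage from translation submodularity to midpoint convexity (cf. Murota, 2003). Put $\mathbf s:=\mathbf x+\mathbf y$ and
$$G(\mathbf d):=\hat h\Big(\frac{\mathbf s+\mathbf d}2\Big)+\hat h\Big(\frac{\mathbf s-\mathbf d}2\Big).$$
Adding a multiple of $\mathbf 1_W$ to $\mathbf d$ does not change $G(\mathbf d)$. We may thus *center* $\mathbf d$ so that $\|\mathbf d\|_\infty=\operatorname{osc}(\mathbf d)/2$.

Let $|\mathbf d|$ be the coordinatewise absolute value of a centered $\mathbf d$. At any threshold $t$, the level sets of $(\mathbf s\pm|\mathbf d|)/2$ are the union and intersection of those of $(\mathbf s\pm\mathbf d)/2$. The latter two sets coincide unless $|t-s_i/2|\le\operatorname{osc}(\mathbf d)/4$ for some $i$. Integrating the $\varepsilon$-submodular inequality over these thresholds in (1) gives
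$$G(|\mathbf d|)\le G(\mathbf d)+\frac\varepsilon2\min\{k\operatorname{osc}(\mathbf d),\ \operatorname{osc}(\mathbf s)+\operatorname{osc}(\mathbf d)\}.$$
Moreover, $\operatorname{osc}(|\mathbf d|)\le\operatorname{osc}(\mathbf d)/2$.

Start from $\mathbf d=\mathbf x-\mathbf y$, and alternate centering with taking absolute values. After $r$ rounds, the oscillation is at most $2^{-r}w$. The iterates converge to $\mathbf 0$, and the total increase of $G$ is at most
$$\varepsilon w\sum_{r\ge0}\min\{k2^{-r-1},1\}\le(q+1)\varepsilon w.$$
Since $G(\mathbf x-\mathbf y)=\hat h(\mathbf x)+\hat h(\mathbf y)$ and $G(\mathbf 0)=\hat h(\mathbf s)$, continuity proves (10).

As in the stability theory of convex functions (Cholewa, 1984), add the vectors $\lambda_S\mathbf 1_S$ along a binary tree of depth $\lceil\log(k+1)\rceil\le q+1$. At each level, the oscillations of the partial sums total at most $\sum_S\lambda_S$. Applying (10) at each node proves (9) with $\eta=(q+1)^2\varepsilon$.

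**Duality.** Consider the linear program
$$\min_{\boldsymbol\lambda\ge\mathbf 0,\ t\in\mathbb R}\ \sum_S\lambda_S(h(S)+\eta)+t\,h(W)\qquad\text{subject to}\qquad\sum_S\lambda_S\mathbf 1_S+t\mathbf 1_W=\mathbf z.$$
The level sets of $\mathbf z$, with $t=\min_iz_i$, give a feasible point of value $\hat h(\mathbf z)+\eta\operatorname{osc}(\mathbf z)$. For any feasible point, Carathéodory's theorem for cones rewrites $\sum_S\lambda_S(\mathbf 1_S,\,h(S)+\eta)\in\mathbb R^{k+1}$ with at most $k+1$ nonzero weights. Its value is therefore at least $\hat h(\mathbf z)$, by (9). The dual program maximizes $\langle\mathbf x,\mathbf z\rangle$ over $\mathbf x\in\mathrm C_\eta(h)$. By strong duality, it is feasible and has the same optimal value. ∎

### Proof of Theorem 4.4

Write $V(\mathbf z):=(\hat h(\mathbf z)-\langle\mathbf g,\mathbf z\rangle)/\beta$. Let $\bar\nu$ have density proportional to $e^{-V(\mathbf z)-\|\mathbf z\|_2^2/2}$ on all of $\mathbb R^W$, so that $\nu$ is $\bar\nu$ conditioned on the box. Both $V$ and the support function $\sigma$ are Lipschitz. The densities below thus have Gaussian tails, which justifies integration by parts.

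**The box carries at least half of the mass.** The function $\beta V$ is the Lovász extension of $S\mapsto h(S)-\mathbf g(S)$, which vanishes at $\emptyset$ and $W$. Since $h$ is $\eta$-submodular, Lemma 3.1 and (1) give
$$\beta V(\mathbf u)\ge-\eta\int_0^\infty|\{\mathbf u>t\}|\,\mathrm dt-\eta\int_{-\infty}^0|W\setminus\{\mathbf u>t\}|\,\mathrm dt=-\eta\|\mathbf u\|_1.$$
In particular, $V(\mathbf u)\ge-\|\mathbf u\|_1$.

Fix an integer $r\ge1$ and let $u_i:=z_i^{2r-1}$. The vectors $\mathbf u$ and $\mathbf z$ are ordered in the same way, so $\langle\nabla V(\mathbf z),\mathbf u\rangle=V(\mathbf u)$ for almost every $\mathbf z$. Integration by parts yields
$$\mathbb E_{\bar\nu}\sum_iz_i^{2r}=(2r-1)\,\mathbb E_{\bar\nu}\sum_iz_i^{2r-2}-\mathbb E_{\bar\nu}V(\mathbf u)\le\mathbb E_{\bar\nu}\sum_i\big[(2r-1)z_i^{2r-2}+|z_i|^{2r-1}\big].$$
Let $\rho_r:=\big(\frac1k\mathbb E_{\bar\nu}\sum_iz_i^{2r}\big)^{1/(2r)}$. Hölder's inequality gives $\rho_r^2\le2r-1+\rho_r$, and hence $\rho_r\le1+\sqrt{2r-1}$. Taking $r=q$ and using Markov's inequality,
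$$\bar\nu(\|\mathbf z\|_\infty>L)\le k(\rho_q/L)^{2q}\le k4^{-q}\le\tfrac12.\tag{11}$$

**The correction is small.** Taking $r=1$ gives $\mathbb E_{\bar\nu}\|\mathbf z\|_2^2\le4k$. By (11), $\mathbb E_\nu\|\mathbf z\|_2^2\le8k$. Therefore $\|\phi(h;\mathbf g)-\mathbf g\|_2\le\beta\sqrt{8k}\le3\beta\sqrt k$.

**A point of the core.** Put $V_\sigma(\mathbf z):=(\sigma(\mathbf z)-\langle\mathbf g,\mathbf z\rangle)/\beta$. Let $\mu$ have density proportional to $e^{-V_\sigma(\mathbf z)-\|\mathbf z\|_2^2/2}$ on $\mathbb R^W$. Integration by parts gives $\mathbb E_\mu[\nabla V_\sigma(\mathbf z)+\mathbf z]=\mathbf 0$. Since $\nabla\sigma(\mathbf z)$ lies in the convex set $\mathrm C_\eta(h)$ almost everywhere,
$$\mathbf c:=\mathbf g-\beta\,\mathbb E_\mu[\mathbf z]=\mathbb E_\mu[\nabla\sigma(\mathbf z)]\in\mathrm C_\eta(h).$$
As $\mathbf c(W)=\mathbf g(W)$, the vector $\mathbb E_\mu[\mathbf z]$ is fixed by $\mathbf P$. Hence
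$$\|\phi(h;\mathbf g)-\mathbf c\|_2\le\beta\|\mathbf w\|_2,\qquad\mathbf w:=\mathbb E_\nu[\mathbf z]-\mathbb E_\mu[\mathbf z].$$

**The two means are close.** By Lemma 4.3 and (2),
$$V_\sigma\ge V\ \text{ everywhere},\qquad V_\sigma\le V+1\ \text{ on }[-L,L]^W.\tag{12}$$
By (11) and (12), the normalizing constants satisfy $Z_\mu\le Z_{\bar\nu}\le2Z_\nu$. Thus
$$\mathrm{KL}(\nu\,\|\,\mu)=\mathbb E_\nu[V_\sigma-V]+\ln(Z_\mu/Z_\nu)\le1+\ln2\le2.$$

Every density proportional to $e^{-U(\mathbf z)-\|\mathbf z\|_2^2/2}$ with $U$ convex has covariance at most the identity (Brascamp and Lieb, 1976). This applies to every exponential tilt of $\mu$. The logarithmic moment generating function of $\mu$ therefore has Hessian at most the identity, so
$$\ln\mathbb E_\mu e^{\langle\mathbf w,\ \mathbf z-\mathbb E_\mu\mathbf z\rangle}\le\|\mathbf w\|_2^2/2.$$
The variational inequality $\mathbb E_\nu X\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^X$ now gives $\|\mathbf w\|_2^2\le2+\|\mathbf w\|_2^2/2$. Hence $\|\mathbf w\|_2\le2$. ∎

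### Proof of Lemma 4.5

It suffices to estimate $\mathbb E_\nu[\mathbf z]$ within Euclidean distance $1$ and substitute the estimate into the definition of $\phi$. We follow Applegate and Kannan (1991), using two published facts.

- *Isoperimetry* (Lovász and Simonovits, 1993). Let $\mu'$ be a log-concave probability measure on a convex body $K$ of diameter $\Delta$. If measurable $K_1,K_2\subseteq K$ are at distance at least $t$, then $\mu'(K\setminus(K_1\cup K_2))\ge(t/\Delta)\min\{\mu'(K_1),\mu'(K_2)\}$.
- *Conductance* (Sinclair and Jerrum, 1989). A finite lazy reversible chain with conductance $\kappa$ and smallest stationary probability $p_{\min}$ is within total variation distance $(1-\kappa^2/2)^j/p_{\min}$ of stationarity after $j$ steps.

**Discretization.** Entries of greedy vectors of $h$ are at most $2M$ in absolute value. Hence $\Psi(\mathbf z):=V(\mathbf z)+\|\mathbf z\|_2^2/2$ is $\Lambda$-Lipschitz on the box in the $\ell_\infty$ norm, with $\Lambda:=k(4M/\beta+L)$. Put $\zeta:=1/(100Ln)$, and divide the box into cubical cells of side $s:=2L/\lceil2L\Lambda/\zeta\rceil\le\zeta/\Lambda$.

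Give each cell $C$ a probability $p(C)$ proportional to the value of $e^{-\Psi}$ at its center. On $C$, the density of $\nu$ is within a factor $e^\zeta$ of $p(C)/s^k$. The mean of the centers under $p$ is therefore within $\sqrt k\,(s+L(e^\zeta-1))\le1/4$ of $\mathbb E_\nu[\mathbf z]$.

**Mixing.** Run the lazy Metropolis chain for $p$ that proposes one of the $2k$ neighboring cells and rejects proposals outside the box. Each step uses $O(k)$ queries. The stationary flow between adjacent cells $C,C'$ is $\min\{p(C),p(C')\}/(4k)$.

Let $\mu'$ be the measure $\mu$ from the preceding proof, conditioned on the box. It is log-concave, with a continuous density on the box. By (12), this density is within a factor $e^2$ of $p(C)/s^k$ on each cell $C$.

Let $X$ be a union of cells with $p(X)\le1/2$. Letting $t\to0$ in the isoperimetric inequality, the integral of the density of $\mu'$ over the faces between $X$ and the remaining cells is at least $e^{-2}p(X)/(2L\sqrt k)$. The face between $C$ and $C'$ contributes at most $e^2\min\{p(C),p(C')\}/s$ to this integral. It follows that
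$$\kappa\ge\frac s{8e^4Lk^{3/2}}.$$
Also, $p_{\min}\ge(s/(2L))^ke^{-2L\Lambda}$. Both $1/\kappa$ and $\ln(1/p_{\min})$ are polynomial in $n$ and $M/\varepsilon$, so polynomially many steps bring the chain within total variation distance $\zeta$ of $p$.

**Averaging.** Every center has norm at most $L\sqrt k$, so the remaining bias is at most $2L\sqrt k\,\zeta\le1/4$. By Chebyshev's inequality, the average of $\lceil4L^2k/\delta\rceil$ independent runs is within $1/2$ of its expectation with probability at least $1-\delta$. The three errors sum to at most $1$. ∎

### Proof of Theorem 4.6

If $M<\beta\sqrt n$, then $\mathcal E(n,\beta,M)=M$, and the empty set has error at most $M$. Assume now that $M\ge\beta\sqrt n$. Then
$$E:=\mathcal E(n,\beta,M)=(n\beta^2M')^{1/3}\ge\beta.$$
The algorithm makes at most $nJ$ calls to Lemma 4.5, which proves the time bound. With probability at least $9/10$, all calls succeed. Assume that they do, and consider one iteration.

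**$\boldsymbol\theta$ is nearly a lower bound.** Let $k_j:=|W_j|$. By Theorem 4.4 and Lemma 4.5, the restriction of $\boldsymbol\theta$ to $W_j$ has the same sum as $\mathbf g|_{W_j}$. It is within Euclidean distance $4\beta\sqrt{k_j}$ of $\mathbf g|_{W_j}$ and within distance $3\beta$ of $\mathrm C_\eta(h_j)$.

We have $r\le\min\{n,R\}$, $\sum_j\sqrt{k_j}\le\sqrt{nR}$ and $2\eta\le\beta$. Since $f$ is $\eta$-submodular, Lemma 3.2 gives, for every $S\subseteq[n]$,
$$\boldsymbol\theta(S)\le\sum_{j=1}^r\big[h_j(S\cap W_j)+\eta+3\beta\sqrt{k_j}\big]\le f(S)+A,\qquad A:=4\beta\sqrt{nR}.\tag{13}$$
Apply (13) to the set $S^+$ of positive coordinates of $\boldsymbol\theta$. Since $\boldsymbol\theta([n])=f([n])$,
$$\|\boldsymbol\theta\|_1=2\boldsymbol\theta(S^+)-f([n])\le3M+2A.$$
We also have $\|\boldsymbol\theta-\mathbf g\|_2\le4\beta\sqrt n$. This gives $\|\boldsymbol\theta-\mathbf g\|_1\le4\beta n$ and $\|\boldsymbol\theta\|_2\le(2M+4\beta)\sqrt n\le6M\sqrt n$.

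**$\boldsymbol\theta$ is nearly tight at $\mathbf y$.** The ordering of $\mathbf y$ also sorts $\mathbf y'$. Hence $\langle\mathbf g,\mathbf y\rangle$ and $\langle\mathbf g,\mathbf y'\rangle$ are convex combinations of values of recorded prefixes, and both are at least $f(\hat S)$. Since $\mathbf y'$ is constant on each window, $\langle\mathbf g-\boldsymbol\theta,\mathbf y'\rangle=0$. Using $\|\mathbf y-\mathbf y'\|_\infty\le1/R$, we obtain
$$f(\hat S)\le\langle\mathbf g,\mathbf y\rangle=\langle\boldsymbol\theta,\mathbf y\rangle+\langle\mathbf g-\boldsymbol\theta,\mathbf y-\mathbf y'\rangle\le\langle\boldsymbol\theta,\mathbf y\rangle+\frac{4\beta n}R$$
and
$$f(\hat S)\le\langle\mathbf g,\mathbf y'\rangle=\langle\boldsymbol\theta,\mathbf y'\rangle\le\langle\boldsymbol\theta,\mathbf y\rangle+\frac{3M+2A}R.$$
Let $T$ minimize $f$. Combining the smaller of these bounds with (13),
$$f(\hat S)-f(T)\le\langle\boldsymbol\theta,\mathbf y-\mathbf 1_T\rangle+12\beta\sqrt{nR}+\frac{4M'}R.$$
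Put $R_0:=(M'/(\beta\sqrt n))^{2/3}\ge1$. Then $R_0\le R\le2R_0$ and $\beta\sqrt{nR_0}=M'/R_0=E$. Since $12\sqrt2+4\le21$,
$$f(\hat S)-f(T)\le\langle\boldsymbol\theta,\mathbf y-\mathbf 1_T\rangle+21E.\tag{14}$$

**Summing over iterations.** We use the standard analysis of projected gradient steps (Zinkevich, 2003). Index the iterations by $t$. Projection is nonexpansive, so
$$\|\mathbf y_{t+1}-\mathbf 1_T\|_2^2\le\|\mathbf y_t-\mathbf 1_T\|_2^2-2\alpha\langle\boldsymbol\theta_t,\mathbf y_t-\mathbf 1_T\rangle+36\alpha^2M^2n.$$
Summing gives
$$\frac1J\sum_{t=1}^J\langle\boldsymbol\theta_t,\mathbf y_t-\mathbf 1_T\rangle\le\frac n{2\alpha J}+18\alpha M^2n=\frac{6nM}{\sqrt J}\le\beta\le E.$$
Averaging (14) over the iterations proves $f(\hat S)-f(T)\le22E$. ∎
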